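# MINIMAX FEDERATED BAYESIAN OPTIMIZATION BASED ON SPECTRAL MIXING OF LOCAL AND GLOBAL SURROGATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Bayesian optimization (FBO) lets $M$ clients optimize related black-box functions for $T$ rounds while revealing only sums of local summaries. The regret bound of FBO-FedGP, which alternates between local and global sparse surrogates, charges a full information gain to every client, has a term linear in $T$, and requires identical objectives. We introduce FBO-SpecMix, which uses the same secure aggregation primitive and has total regret $\widetilde{\mathcal O}(\sqrt{MT\,\Gamma}+M)$, where
$$\Gamma=\gamma_k(MT)+M\gamma_{k'}(T\eta^2)+M\gamma_{k^\perp}(T).$$
Here $\gamma$ is the maximum information gain, $\eta$ is the root-mean-square deviation of the objectives from a common function in the norm of a kernel $k'$, and $k^\perp$ is the part of the kernel $k$ that the support set misses. The algorithm is told neither $\eta$ nor which kernel on a given list is $k'$. A support set of size $\lceil2\gamma_k(MT)\rceil$ makes the third term at most a constant times the first. A lower bound then shows that the rate is minimax optimal up to logarithmic factors, for all non-constant Hölder continuous kernels and all heterogeneity levels at once. Only polylogarithmically many aggregations are needed.

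## 1 INTRODUCTION

Bayesian optimization (BO) maximizes an expensive function with the help of a Gaussian process (GP) surrogate. When several parties face similar problems, a shared surrogate can save evaluations, but it is biased for any party whose objective differs from the others. A theory of FBO should say how much collaboration can save and how local and global information should be combined to save that much.

The paper *Federated Bayesian Optimization Based on Secure Distributed Gaussian Processes*, cited here as [FedGP], proposes FBO-FedGP. Each client runs GP-UCB on a local or a securely aggregated global surrogate, chosen at random by a mixing schedule. For $N=MT$ evaluations of one common function, its Theorem 3 bounds the regret by
$$\mathcal O\Big(\sqrt{N\beta_N\,\Gamma^{\rm FedGP}}+N\sqrt{\beta_N}\,\widehat\Delta\Big),\qquad \Gamma^{\rm FedGP}=\gamma_{N_{\rm g}}+\sum_{i=1}^M\gamma_{N_i}.\tag{1}$$
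Here $N_{\rm g}$ and $N_i$ are the expected numbers of global and local steps, $\beta_N$ is the confidence parameter, and $\widehat\Delta$ is an assumed bound on the sparse approximation error.

This leaves three gaps. First, most steps are local, so (1) is no smaller than the bound for $M$ isolated clients. Second, a fixed support set gives a linear term. Third, mixing is motivated by personalization, yet different objectives are not covered.

This paper closes all three gaps with a new algorithm. Each client splits its problem into spectral bands and, within each band, follows the global surrogate as far as its own confidence interval allows. The amount of exploration is set by audits in which a few random clients re-examine earlier decisions.

### RELATION TO PRIOR WORK

For one learner with $n$ evaluations, regret $\widetilde{\mathcal O}(\sqrt{n\gamma_n})$ is attainable (Valko et al., 2013; Camilleri et al., 2021; Li & Scarlett, 2022), and Ma & Scarlett (2026) prove a matching lower bound for general kernels. Pavlovic et al. (2024) obtain $\widetilde{\mathcal O}(\sqrt{N\gamma_N})$ for identical clients, under a condition on level sets.

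For different objectives, the closest work is Sessa et al. (2023). They allow tasks to arrive in any order and also give a version for unknown similarity. With $\epsilon$ the largest deviation in kernel norm, their bound is of order at least
$$\min\big\{\gamma_N\sqrt{MN},\ \ \gamma_N\sqrt N+\epsilon N\sqrt{M\gamma_N}\big\}.\tag{2}$$
Heterogeneous finite-armed and linear bandits are studied by Wang et al. (2021), Do et al. (2023) and Huang et al. (2025). To our knowledge, the minimax rate for heterogeneous kernel clients was unknown even with known heterogeneity.

Several ingredients are borrowed. Restricting a pooled estimate to a local confidence interval is the limited translation idea of Efron & Morris (1972); see also Duan & Wang (2023) and Cai & Pu (2024). Elimination based on robust means of randomly designed estimates follows Camilleri et al. (2021). The selection step is the minimum distance method of Yatracos (1985). Testing and then switching to a larger model is common in bandit model selection (Foster et al., 2019). The hard single-learner instances are those of Ma & Scarlett (2026).

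The contributions are as follows.

* A band-wise mixing rule that has small uniform error even though clients sample from different sets (Lemma 2).
* A regret bound that replaces each local information gain in (1) by the gains of the client deviations and of the support-set residual. It has no factor $\beta_N$ and no linear term, and it adapts to the size and kernel of the deviations (Theorem 3).
* A matching lower bound, with explicit Matérn rates (Theorem 4, Corollary 5).

## 2 SECURE DISTRIBUTED GAUSSIAN PROCESSES

Let $\mathcal X\subset\mathbb R^D$ be compact. A continuous kernel $c$ has a reproducing kernel Hilbert space $\mathcal H_c$, norm $\|\cdot\|_c$ and feature map $\phi_c(x)=c(x,\cdot)$. We write $c\preceq c'$ if $c'-c$ is positive semidefinite.

A shared finite support set $\mathcal S$, with Gram matrix $K_{\mathcal{SS}}$ under $k$, defines sparse features and a residual kernel:
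$$\psi(x)=(K_{\mathcal{SS}}^{\dagger})^{1/2}\,\big(k(z,x)\big)_{z\in\mathcal S},\qquad k^\perp(x,x')=k(x,x')-\psi(x)^\top\psi(x').$$
As in [FedGP], an *aggregation* uses homomorphic encryption to reveal to everyone the sum of one vector per client. We use it as a black box.

For real $u\ge0$, define the information gain
$$\gamma_c(u)=\max_\pi\tfrac12\ln\det(\mathbf I+uC_{c,\pi}),\qquad C_{c,\pi}=\int\phi_c\otimes\phi_c\,d\pi,$$
where $\pi$ ranges over probability measures on $\mathcal X$. At integers this is within a factor 3 of the usual maximum information gain (Lemma 6). We abbreviate $\gamma^{\rm g}=\gamma_k(N)$.

## 3 PROBLEM FORMULATION

Client $i\in[M]$ has an unknown objective $f_i\in\mathcal H_k$. In each round $t\le T$, all clients simultaneously choose points $x_t^{(i)}$ and observe $y_t^{(i)}=f_i(x_t^{(i)})+\epsilon_t^{(i)}$. No client may skip a round. Between rounds they may perform aggregations. The goal is to minimize
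$$R=\sum_{i=1}^M\sum_{t=1}^T\Big(\max_{\mathcal X}f_i-f_i(x_t^{(i)})\Big).$$

The algorithm receives a list of *deviation kernels* $k_1,\dots,k_r\preceq k$, which describe possible ways for the clients to differ. The basic choice is $r=1$ and $k_1=k$. The setting of (1) is the case $f_1=\dots=f_M$.

## 4 THE FBO-SPECMIX FRAMEWORK

### 4.1 OVERVIEW AND INITIALIZATION

Fix $\delta\in(0,1)$ and any support set. Fix a finite $\mathcal X_0\subseteq\mathcal X$ such that each $x\in\mathcal X$ has some $x'\in\mathcal X_0$ with $\|\phi_k(x)-\phi_k(x')\|_k\le1/T$. Put $L=\ln(eN|\mathcal X_0|/\delta)$. For a fixed Hölder continuous kernel one can take $\ln|\mathcal X_0|=\mathcal O(D\ln (eT))$. The notation $\widetilde{\mathcal O}$ hides powers of $L$ and $r$.

The algorithm works with the candidate kernels
$$\mathcal C=\big\{\tfrac12(4^{-j}k_\ell+k^\perp):\ \ell\in[r],\ 0\le j\le\lceil\log_4N\rceil\big\}$$
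and the constants
$$W=\lceil\log_2(N|\mathcal X_0|)\rceil+1,\qquad J=\lfloor\log_2|\mathcal X_0|\rfloor+1,\qquad\kappa=16\cdot720\,JW^2.$$
Let $Q$ be the least odd integer that is at least $8\ln(5WN|\mathcal X_0|/\delta)$. We write $\|g\|_{\infty,A}=\max_{x\in A}|g(x)|$.

### 4.2 THE MIXING RULE: BALANCING LOCAL AND GLOBAL SURROGATES

Pooled least squares controls its bias only in mean square, and passing to a uniform bound costs the square root of a dimension. Within one spectral band, however, a large dimension forces a small eigenvalue, and hence a small bias. We therefore pool each band separately.

**Algorithm 1: FUSE$(c,\mathcal I,(A_i),m)$.** The inputs are a kernel $c$ with $c(x,x)\le1$, a set of clients $\mathcal I$, nonempty sets $A_i\subseteq\mathcal X_0$, and a block length $m$. Set $U_i=A_i$ and perform $J$ passes. Each pass involves the clients of $\mathcal I$ with $U_i\neq\emptyset$.

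1. *Bands.* Let $E_i$ be the space of functions on $U_i$, with $\langle g,g'\rangle_i=|U_i|^{-1}\sum_xg(x)g'(x)$. The matrix $K_i=[c(x,x')/|U_i|]_{x,x'\in U_i}$ has eigenvalues in $[0,1]$. For $0\le s<W-1$, let $P_{i,s}$ be its spectral projection for $(2^{-s-1},2^{-s}]$. For $s=W-1$, use $[0,2^{-s}]$. Put
$$d_{i,s}=\operatorname{rank}P_{i,s},\qquad p_{i,s}(x)=|U_i|\,P_{i,s}[x,x],\qquad\psi_{i,s}=P_{i,s}\psi\ \text{ (coordinatewise)}.$$

2. *Sampling.* For $Q$ blocks of $m$ rounds, client $i$ queries independent uniform points of $U_i$. Each block gives a function $Y_i=\frac{|U_i|}m\sum_ty_t^{(i)}\mathbf 1_{x_t^{(i)}}\in E_i$.

3. *Aggregation.* For every band, and for every block in the case of $z_s$, aggregate
$$V_s=\sum_i\frac1{|U_i|}\sum_{x\in U_i}\psi_{i,s}(x)\psi_{i,s}(x)^\top,\qquad z_s=\sum_i\langle\psi_{i,s},Y_i\rangle_i .$$
Put $\Lambda_s=V_s+\mathbf I/m$ and $v_{i,s}(x)=\psi_{i,s}(x)^\top\Lambda_s^{-1}\psi_{i,s}(x)$. Let $\bar v_{i,s}$ be the mean of $v_{i,s}$ over $U_i$.

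4. *Mixing.* Taking medians over the blocks, put
$$\mu^{\rm loc}_{i,s}(x)=\operatorname{med}\,(P_{i,s}Y_i)(x),\qquad\mu^{\rm g}_{i,s}(x)=\operatorname{med}\,\psi_{i,s}(x)^\top\Lambda_s^{-1}z_s .$$
Let $\mu_{i,s}(x)$ be the point nearest to $\mu^{\rm g}_{i,s}(x)$ in the interval $\mu^{\rm loc}_{i,s}(x)\pm\sqrt{8p_{i,s}(x)/m}$.

5. *Certification.* With the convention $0/0=0$, call $x\in U_i$ certified if
$$\sum_s\Big(\frac{p_{i,s}(x)}{d_{i,s}}+\frac{v_{i,s}(x)}{\bar v_{i,s}}\Big)\le4W.\tag{3}$$
Output $\hat f_i(x)=\sum_s\mu_{i,s}(x)$ at the certified points and remove them from $U_i$.

The left side of (3) has mean at most $2W$ over $U_i$. Each pass therefore certifies at least half of $U_i$, and $J$ passes define $\hat f_i$ on all of $A_i$.

**Algorithm 2: ESTIMATE$(\mathcal I,(A_i),m)$.** For a family $G=(G_i)_{i\in\mathcal I}$, write $\|G\|_*^2=\sum_i\|G_i\|_{\infty,A_i}^2$.

1. Run FUSE for each $c\in\mathcal C$, obtaining a family $F^c$.
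2. For each pair with $G=F^c-F^{c'}\ne0$, client $i$ picks $x_i\in A_i$ maximizing $|G_i|$. Put $b_i=G_i(x_i)/\|G\|_*$ and define the functional $\chi_{cc'}(F)=\sum_ib_iF_i(x_i)$. The clients query these points for $Q$ blocks of $m$ rounds. Let $\hat\chi_{cc'}$ be the median of $\sum_ib_i\bar y_i$, where $\bar y_i$ is a block average.
3. Return an $F^c$ minimizing the largest value of $|\chi(F^c)-\hat\chi|$ over these functionals.

One aggregation, of the numbers $G_i(x_i)^2$ and $G_i(x_i)\bar y_i$ and the products $G_i(x_i)F^{c''}_i(x_i)$ for $c''\in\mathcal C$, suffices for steps 2 and 3. A call lasts at most $\tau m$ rounds, where $\tau=(|\mathcal C|J+|\mathcal C|^2)Q$.

### 4.3 SECURE FEDERATED OPTIMIZATION LOOP

The algorithm guesses a per-client regret budget $a$ and doubles it when an audit finds too many inaccurate estimates.

**Algorithm 3: FBO-SpecMix.** Start with $a=a_0=\lceil\sqrt{2\kappa\gamma^{\rm g}T/M}\rceil$. A *run* sets $A_i^0=\mathcal X_0$ and performs stages $h=0,1,\dots$, with $m_h=a2^h$.

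1. *Estimation.* Compute $(\hat f_i^h)_i=\text{ESTIMATE}([M],(A_i^h),m_h)$.

2. *Audit.* For each $j=0,\dots,h$, put
$$n_j=\lceil\kappa\gamma^{\rm g}4^j\rceil,\qquad n=\min\{m_h,n_j\},\qquad q=\min\{M,\lceil Mm_j/n\rceil\}.$$
Repeat the following $Q$ times.
   * The server draws a fresh uniform set $\mathcal I$ of $q$ clients, called *scouts*.
   * If $n<n_j$, the scouts run ESTIMATE$(\mathcal I,(A_i^j),n)$. Otherwise each scout runs FUSE$(k,\{i\},A_i^j,n)$ by itself, in parallel and without communication. Call the outputs $\tilde f_i$.
   * Aggregate $Z=\frac Mq\,\#\{i\in\mathcal I:\|\tilde f_i-\hat f_i^j\|_{\infty,A_i^j}>2\cdot2^{-j}\}$.

   If the median of $Z$ exceeds $12M2^{j-h}$, raise an *alarm*: double $a$ and start a new run.

3. *Elimination.* Set $A_i^{h+1}=\{x\in A_i^h:\hat f_i^h(x)\ge\max_{A_i^h}\hat f_i^h-6\cdot2^{-h}\}$.

During stage $h$, a client with no assigned query evaluates any point of $A_i^h$. The algorithm stops after round $T$, wherever it is.

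### 4.4 ANALYTIC CONVERGENCE ANALYSIS OF FBO-SPECMIX

**Assumption 1** (Regularity).

(i) $\max_xk(x,x)=1$, and $\|f_i\|_k\le1$ for all $i$.

(ii) Order the noises by round and then by client. Each has conditional mean zero and conditional variance at most 1, given the earlier history and the current round's queries.

(iii) For some unknown $\ell\in[r]$, $\eta\in[0,1]$ and $f_0$ with $\|f_0\|_k\le1$, we have $\frac1M\sum_i\|f_i-f_0\|_{k_\ell}^2\le\eta^2$.

(iv) Aggregation is exact, as assumed in [FedGP].

Other norm and noise bounds reduce to these by rescaling. If $k$ is on the list, (iii) always holds with $f_0$ the average objective. Define
$$\Gamma_0=\gamma_k(MT)+M\gamma_{k_\ell}(T\eta^2),\qquad\Gamma=\Gamma_0+M\gamma_{k^\perp}(T).$$

**Lemma 2** (Uniform Estimation Error). *Under Assumption 1 there are nonrandom $\omega_1,\dots,\omega_M\ge0$ with $\Omega:=\gamma^{\rm g}+\sum_i\omega_i\le25\Gamma$ such that, with probability at least $1-3\delta/5$, the following hold for all completed calls.*

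*(a) The output of* ESTIMATE$(\mathcal I,(A_i),m)$ *satisfies*
$$\sum_{i\in\mathcal I}\|\hat f_i-f_i\|_{\infty,A_i}^2\le\frac\kappa m\Big(\gamma^{\rm g}+\sum_{i\in\mathcal I}\omega_i\Big).$$

*(b) The output of* FUSE$(k,\{i\},A_i,m)$ *satisfies $\|\hat f_i-f_i\|^2_{\infty,A_i}\le\kappa\gamma^{\rm g}/m$.*

**Theorem 3** (FBO-SpecMix Cumulative Regret). *Under Assumption 1, for every support set and all $M,T\ge1$, with probability at least $1-\delta$,*
$$R\le C\,r^2L^{10}\big(\sqrt{MT\,\Gamma}+M\big),$$
*where $C$ is an absolute constant. The algorithm performs $\mathcal O(rL^6)$ aggregations, and each client submits $\widetilde{\mathcal O}(1+|\mathcal S|^2)$ numbers in total.*

For a kernel $c$, let $\Delta_c=\max_{x,x'}\|\phi_c(x)-\phi_c(x')\|_c$. This is positive unless $c$ is constant.

**Theorem 4** (Lower Bound). *Fix $\ell$ and $\eta$, and let the noise be standard Gaussian. For every algorithm, even one that knows $\ell$ and $\eta$ and shares all data after each round, some instance satisfying Assumption 1 has*
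$$\mathbb E[R]\ge\frac{\Delta_{k_\ell}}{96\sqrt{1+\ln(1+N)}}\big(\sqrt{MT\,\Gamma_0}+M\big).$$

**Corollary 5** (Support Sets and Rates).

*(a) For every support set, $\Gamma\le3M\gamma_k(T)$. Also $\gamma_{k^\perp}(T)\le T\rho^2/2$, where $\rho^2=\max_xk^\perp(x,x)$.*

*(b) Some data-independent support set of size at most $\lceil2\gamma^{\rm g}\rceil$ gives $\Gamma\le8\Gamma_0$. With this set and $\delta=1/(2N)$, FBO-SpecMix is minimax optimal up to powers of $L$ and $r$ and the constant $\Delta_{k_\ell}$, simultaneously for all $\eta$ and all non-constant $k_\ell$.*

*(c) On $[0,1]^D$, let $k$ be Matérn-$\nu$ and let $k_\ell\preceq k$ be a positive multiple of Matérn-$\nu'$, where $\nu'\ge\nu$. The minimax regret is*
$$\widetilde\Theta\Big((MT)^{\frac{\nu+D}{2\nu+D}}+M\min\Big\{\eta T,\ \eta^{\frac D{2\nu'+D}}\,T^{\frac{\nu'+D}{2\nu'+D}}\Big\}+M\Big).$$

The proofs are in Appendices A and B.

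## 5 RESULTS AND DISCUSSION

### 5.1 COMPARISON WITH FBO-FEDGP

Take $\eta=0$, the setting of (1). By subadditivity, $\gamma_k(N)=\mathcal O(\Gamma^{\rm FedGP})$ for every mixing schedule. For schedules that eventually favour local steps, $\Gamma^{\rm FedGP}$ has order $M\gamma_k(T)$. The leading term then improves by the factor $\sqrt{\beta_NM\gamma_k(T)/\gamma_k(MT)}$, up to logarithms.

The analysis in [FedGP] treats $\beta_N$ as logarithmic. The standard valid choice for a fixed function in $\mathcal H_k$ has order $\gamma_N$ (Chowdhury & Gopalan, 2017), so removing it is a further gain.

By Corollary 5(a), the support set contributes $\widetilde{\mathcal O}(\min\{N\rho,\ M\sqrt{T\gamma_k(T)}\})$ in place of $N\sqrt{\beta_N}\widehat\Delta$. Moreover, $\rho\le\widehat\Delta$ whenever $\widehat\Delta$ is valid for all data sets. Indeed, the sparse posterior variance at $x$ never falls below $k^\perp(x,x)$, whereas repeated queries at $x$ drive the exact variance to zero.

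### 5.2 COMPARISON WITH OTHER METHODS

With $k_\ell=k$ and the support set of Corollary 5(b), Theorem 3 gives at most
$$\widetilde{\mathcal O}\big(\sqrt{N\gamma_N}+\min\{\eta N,\sqrt{MN\gamma_T}\}+M\big).$$
Apart from logarithms and the cost $M$ of simultaneous play, this improves (2) by a factor of at least $\sqrt{\gamma_N}$. It also replaces the largest deviation by the root-mean-square deviation.

The full bound can be polynomially smaller still. The table gives regret per client, without logarithms, for Matérn kernels with $\nu=\nu'=D$ and $M=T$.

| Guarantee | $\eta=0$ | $\eta=T^{-1/3}$ |
|---|---|---|
| (1), granting logarithmic $\beta_N$ and $\widehat\Delta=0$ | $T^{2/3}$ | not covered |
| Optimal isolated clients | $T^{2/3}$ | $T^{2/3}$ |
| Sessa et al. (2023) | $T^{2/3}$ | exceeds $T$ |
| Pavlovic et al. (2024) | $T^{1/3}$ | not covered |
| **Theorems 3 and 4** | $T^{1/3}$ | $T^{5/9}$ |

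In the last column, accepting the deviations as a bias would cost $\eta T=T^{2/3}$. The optimal rate thus beats the rates of both isolation and plain pooling.

## 6 CONCLUSION

We determined, up to logarithmic factors, the minimax regret of FBO with heterogeneous clients. One algorithm attains it using only secure sums and no knowledge of the heterogeneity level.

The result is theoretical and concerns a new algorithm, not GP-UCB. The constants and logarithmic powers are large, and clients diagonalize kernel matrices of size up to $|\mathcal X_0|$. The guarantee covers total regret rather than each client's regret. No privacy is claimed beyond revealing only sums, and a sum over few scouts may be informative about them.

## REFERENCES

[FedGP] Anonymous. Federated Bayesian optimization based on secure distributed Gaussian processes. Manuscript.

Aronszajn (1950). Theory of reproducing kernels. *Trans. AMS*.

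Cai & Pu (2024). Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

Camilleri, Katz-Samuels & Jamieson (2021). High-dimensional experimental design and kernel bandits. *ICML*.

Chowdhury & Gopalan (2017). On kernelized multi-armed bandits. *ICML*.

Do, Nguyen-Tang & Arora (2023). Multi-agent learning with heterogeneous linear contextual bandits. *NeurIPS*.

Duan & Wang (2023). Adaptive and robust multi-task learning. arXiv:2202.05250.

Efron & Morris (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II. *JASA*.

Foster, Krishnamurthy & Luo (2019). Model selection for contextual bandits. arXiv:1906.00531.

Huang et al. (2025). On the optimal regret of collaborative personalized linear bandits. arXiv:2506.15943.

Li & Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.

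Ma & Scarlett (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Pavlovic, Salgia & Zhao (2024). Order-optimal regret in distributed kernel bandits using uniform sampling with shared randomness. arXiv:2402.13182.

Sessa, Laforgue, Cesa-Bianchi & Krause (2023). Multitask learning with no regret: From improved confidence bounds to active learning. arXiv:2308.01744.

Valko, Korda, Munos, Flaounas & Cristianini (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.

Wang, Zhang, Singh, Riek & Chaudhuri (2021). Multitask bandit learning through heterogeneous feedback aggregation. arXiv:2010.15390.

Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*

## A INFORMATION GAIN AND THE SPARSE APPROXIMATION

The maximum defining $\gamma_c$ exists by weak compactness, because $x\mapsto\phi_c(x)\otimes\phi_c(x)$ is continuous in trace norm. A point mass gives $\gamma^{\rm g}\ge\frac12\ln2>\frac13$, which we use repeatedly.

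**Lemma 6** (Information Gain). *Let $c,c'$ be continuous kernels with diagonals at most 1.*

*(a) The function $\gamma_c$ is nondecreasing and concave, with $0\le\gamma_c(u)\le u/2$. Hence it is subadditive, and $\gamma_c(u)\le\max\{1,u/u_0\}\,\gamma_c(u_0)$ for $u_0>0$.*

*(b) We have $\gamma_{tc}(u)=\gamma_c(tu)$ and $\gamma_{c+c'}\le\gamma_c+\gamma_{c'}$. If $c\preceq c'$, then $\gamma_c\le\gamma_{c'}$.*

*(c) With $\gamma_n=\max_{x_1,\dots,x_n}\frac12\ln\det(\mathbf I+[c(x_t,x_{t'})])$, we have $\gamma_n\le\gamma_c(n)\le3\gamma_n$.*

*Proof.* (a) The value $\gamma_c(u)$ is the maximum, over measures of mass $u$, of a concave increasing functional. Mixing two maximizers proves concavity. The upper bound follows from $\ln\det(\mathbf I+A)\le\operatorname{tr}A$.

(b) The operator $C_{c,\pi}$ has the same nonzero eigenvalues as the integral operator of $c$ on $L^2(\pi)$, which is linear in $c$. The functional $\ln\det(\mathbf I+\cdot)$ is increasing and subadditive on positive operators.

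(c) Empirical measures give the first inequality. For the second, let $V_t=\sum_{t'\le t}\phi_c(x_{t'})\otimes\phi_c(x_{t'})$, where $x_t$ maximizes $\langle\phi_c(x),(\mathbf I+V_{t-1})^{-1}\phi_c(x)\rangle$. The maxima $\sigma_t^2\le1$ are nonincreasing, and $\sum_{t\le n}\ln(1+\sigma_t^2)=\ln\det(\mathbf I+V_n)\le2\gamma_n$. Thus $n\sigma_{n+1}^2\le2\gamma_n/\ln2$. By monotonicity and concavity,
$$\ln\det(\mathbf I+nC_{c,\pi})\le\ln\det(\mathbf I+V_n+nC_{c,\pi})\le2\gamma_n+n\sigma_{n+1}^2\le6\gamma_n.\qquad\square$$

**Lemma 7** (A Good Candidate). *There are $c^\star\in\mathcal C$ and $w$ with $\|w\|_2\le1$ such that the functions $g_i=f_i-w^\top\psi$ satisfy*
$$\sum_i\|g_i\|_{c^\star}^2\le4M,\qquad\gamma^{\rm g}+M\gamma_{c^\star}(T)\le2\Gamma.$$

*Proof.* The orthogonal projection of $f_0$ onto $\operatorname{span}\{k(z,\cdot):z\in\mathcal S\}$ equals $w^\top\psi$ for some $\|w\|_2\le1$. The orthogonal complement of this span is $\mathcal H_{k^\perp}$, so $\|f_0-w^\top\psi\|_{k^\perp}\le1$.

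Let $j$ be the largest permitted index with $4^{-j}\ge\eta^2$. Then $4^{-j}\le\max\{4\eta^2,1/N\}$. Take $c^\star=\frac12(4^{-j}k_\ell+k^\perp)$. The sum rule $\|g+g'\|_{c+c'}^2\le\|g\|_c^2+\|g'\|_{c'}^2$ (Aronszajn, 1950) gives
$$\|g_i\|_{c^\star}^2\le2\cdot4^j\|f_i-f_0\|_{k_\ell}^2+2,$$
which proves the first claim. For the second, Lemma 6 gives
$$M\gamma_{c^\star}(T)\le2M\gamma_{k_\ell}(T\eta^2)+\tfrac14+M\gamma_{k^\perp}(T).\qquad\square$$

## B CONVERGENCE PROOFS FOR THE FBO-SPECMIX FRAMEWORK

### B.1 CONFIDENCE EVENT

We use the following consequence of the Azuma–Hoeffding inequality. If each of $Q$ successive trials succeeds with conditional probability at least $3/4$, then a majority succeeds except with probability $e^{-Q/8}$.

Consider a block of FUSE and functions $\zeta_i\in E_i$ fixed before it. The statistic
$$\sum_i\langle\zeta_i,Y_i\rangle_i=\frac1m\sum_{t,i}\zeta_i(x_t^{(i)})\,y_t^{(i)}$$
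has conditional mean $\sum_i\langle\zeta_i,f_i\rangle_i$. Its conditional variance is at most $\frac2m\sum_i\|\zeta_i\|_i^2$, since $|f_i|\le1$ and the sampling and noise increments are orthogonal.

The local statistic at $x$ corresponds to $\zeta_i=|U_i|P_{i,s}\mathbf 1_x$, whose squared norm is $p_{i,s}(x)$. Cauchy–Schwarz with this same function shows that
$$|e(x)|\le\sqrt{p_{i,s}(x)}\,\|e\|_i\qquad\text{for all }e\in\operatorname{ran}P_{i,s}.\tag{4}$$
The global statistic corresponds to $\zeta_{i'}=\psi_{i,s}(x)^\top\Lambda_s^{-1}\psi_{i',s}$. These squared norms sum to at most $v_{i,s}(x)$, because $V_s\preceq\Lambda_s$. Each test statistic in ESTIMATE has variance at most $1/m$, because $\sum_ib_i^2=1$.

Let $\bar\mu^{\rm g}_{i,s}(x)$ be the conditional mean of the global statistic, and let $F=(f_i)_{i\in\mathcal I}$. Let $\mathcal E$ be the event that, at every certified point and in every test,
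$$|\mu^{\rm loc}_{i,s}-P_{i,s}f_i|\le\sqrt{\frac{8p_{i,s}}m},\qquad|\mu^{\rm g}_{i,s}-\bar\mu^{\rm g}_{i,s}|\le\sqrt{\frac{8v_{i,s}}m},\qquad|\hat\chi-\chi(F)|\le\frac2{\sqrt m}.\tag{5}$$

Which points are certified in each pass is determined before the call samples. By Chebyshev's inequality and the majority bound, each inequality in (5) fails with conditional probability at most $e^{-Q/8}$. A client joins at most $T$ calls, and a point is certified once per call. There are therefore at most $2WN|\mathcal X_0|+T$ inequalities, and $\mathbb P(\mathcal E)\ge1-3\delta/5$.

### B.2 ERROR OF THE MIXING RULE

**Lemma 8** (FUSE Error). *Suppose that $f_i=w^\top\psi+g_i$ for $i\in\mathcal I$, with $\|w\|_2\le1$ and $g_i\in\mathcal H_c$. On $\mathcal E$, a completed call of* FUSE$(c,\mathcal I,(A_i),m)$ *satisfies*
$$\sum_{i\in\mathcal I}\|\hat f_i-f_i\|^2_{\infty,A_i}\le\frac{\kappa}{16m}\Big[\gamma^{\rm g}+\Big(\gamma_c(T)+\frac1M\Big)\sum_{i\in\mathcal I}\big(1+\|g_i\|_c^2\big)\Big].$$

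*Proof.* A completed call has $m\le T$. Fix a pass. Sums over $i$ range over its participants.

**Step 1 (Two properties of a band).** The restriction map $\mathsf R:\mathcal H_c\to E_i$ satisfies $\mathsf R\mathsf R^*=K_i$. Hence
$$\|P_{i,s}g\|_i^2\le2^{-s}\|g\|_c^2.\tag{6}$$
For $s<W-1$, the matrix $K_i$ has at least $d_{i,s}$ eigenvalues above $2^{-s-1}$, so
$$2\gamma_c(u)\ge d_{i,s}\ln(1+u2^{-s-1})\ge\ln(3/2)\,d_{i,s}\min\{1,u2^{-s}\}.$$
For $s=W-1$, we have $d_{i,s}2^{-s}\le1/N$. In both cases, Lemma 6(a) gives, for all $u\ge0$,
$$d_{i,s}\min\{1,u2^{-s}\}\le5\gamma_c(u)+\frac uN\le5\Big(1+\frac uT\Big)\Big(\gamma_c(T)+\frac1M\Big).\tag{7}$$

**Step 2 (Bias of the global surrogate).** Fix $s$. Define $\Psi:\mathbb R^{|\mathcal S|}\to\bigoplus_iE_i$ by $\Psi w'=(\psi_{i,s}^\top w')_i$, and put $\mathbf g=(P_{i,s}g_i)_i$. Then $V_s=\Psi^*\Psi$, the target is $(P_{i,s}f_i)_i=\Psi w+\mathbf g$, and the mean of $z_s$ is $V_sw+\Psi^*\mathbf g$. Therefore
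$$(\bar\mu^{\rm g}_{i,s}-P_{i,s}f_i)_i=-\frac1m\Psi\Lambda_s^{-1}w-(e_{i,s})_i,\qquad(e_{i,s})_i:=(\mathbf I-\Psi\Lambda_s^{-1}\Psi^*)\mathbf g.$$
Since $\Lambda_s^{-1}\preceq m\mathbf I$, the first term has absolute value at most $\sqrt{v_{i,s}(x)/m}$ at $x$. Each $e_{i,s}$ lies in $\operatorname{ran}P_{i,s}$. Since $0\preceq\Psi\Lambda_s^{-1}\Psi^*\preceq\mathbf I$, inequality (6) gives
$$\sum_i\|e_{i,s}\|_i^2\le2^{-s}\sum_i\|g_i\|_c^2.\tag{8}$$

**Step 3 (Mixing).** Let $x$ be certified. By (5), the local interval contains $P_{i,s}f_i(x)$. The error of $\mu_{i,s}(x)$ is thus at most the error of $\mu^{\rm g}_{i,s}(x)$, and also at most the length of the interval. Put $\alpha_{i,s}=\min\{1,\sqrt m\|e_{i,s}\|_i\}$. Using (4) and suppressing $x$,
$$|\mu_{i,s}-P_{i,s}f_i|\le\min\Big\{4\sqrt{\tfrac{v_{i,s}}m}+\sqrt{p_{i,s}}\,\|e_{i,s}\|_i,\ \ 6\sqrt{\tfrac{p_{i,s}}m}\Big\}\le\frac6{\sqrt m}\big(\sqrt{v_{i,s}}+\sqrt{p_{i,s}}\,\alpha_{i,s}\big).$$
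The projections sum to the identity. Summing over $s$ and applying Cauchy–Schwarz with (3) gives
$$|\hat f_i(x)-f_i(x)|^2\le\frac{144W}m\sum_s\big(\bar v_{i,s}+d_{i,s}\alpha_{i,s}^2\big).\tag{9}$$
The right side does not depend on $x$.

**Step 4 (Summing over clients).** Projections do not increase norms, so $V_s\preceq\sum_i|U_i|^{-1}\sum_{x\in U_i}\psi(x)\psi(x)^\top$. The kernel $\psi(x)^\top\psi(x')$ is dominated by $k$, and $m|\mathcal I|\le N$. Hence
$$\sum_i\bar v_{i,s}=\operatorname{tr}(V_s\Lambda_s^{-1})\le\ln\det(\mathbf I+mV_s)\le2\gamma^{\rm g}.$$
Next, apply (7) with $u_i=m2^s\|e_{i,s}\|_i^2$. By (8), $\sum_iu_i\le T\sum_i\|g_i\|_c^2$, so
$$\sum_id_{i,s}\alpha_{i,s}^2\le5\Big(\gamma_c(T)+\frac1M\Big)\sum_i\big(1+\|g_i\|_c^2\big).$$
Summing (9) over clients, $W$ bands and $J$ passes gives the claim with constant $720JW^2=\kappa/16$. $\square$

### B.3 PROOF OF LEMMA 2

Work on $\mathcal E$. With $c^\star$ and $g_i$ from Lemma 7, put
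$$\omega_i=\big(1+\|g_i\|_{c^\star}^2\big)\big(\gamma_{c^\star}(T)+1/M\big).$$
Then $\Omega\le\gamma^{\rm g}+5M\gamma_{c^\star}(T)+5\le25\Gamma$.

**Part (a).** Let $\Omega_{\mathcal I}=\gamma^{\rm g}+\sum_{i\in\mathcal I}\omega_i$. Lemma 8 gives $\varepsilon:=\|F^{c^\star}-F\|_*\le\frac14\sqrt{\kappa\Omega_{\mathcal I}/m}$.

Every test functional satisfies $|\chi(G)|\le\|G\|_*$. By (5), the selection criterion is at most $\varepsilon+2/\sqrt m$ at $c^\star$, and hence also at the selected candidate $\hat c$. If $F^{\hat c}\ne F^{c^\star}$, the functional of this pair gives
$$\|F^{\hat c}-F^{c^\star}\|_*=|\chi_{\hat cc^\star}(F^{\hat c})-\chi_{\hat cc^\star}(F^{c^\star})|\le2\varepsilon+4/\sqrt m.$$
In either case, $\|F^{\hat c}-F\|_*\le3\varepsilon+4/\sqrt m\le\sqrt{\kappa\Omega_{\mathcal I}/m}$, because $\kappa\Omega_{\mathcal I}\ge256$.

**Part (b).** Apply Lemma 8 with $c=k$, $w=0$ and $g_i=f_i$. The bracket is at most $\gamma^{\rm g}+2(\gamma^{\rm g}+1)\le9\gamma^{\rm g}$. $\square$

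### B.4 ACCURACY OF THE AUDITS

Put $a_\star=\lceil\sqrt{2\kappa\Omega T/M}\rceil\ge a_0$. Within a run, define
$$B_j=\{i:\|\hat f_i^j-f_i\|_{\infty,A_i^j}>3\cdot2^{-j}\},\qquad B_j'=\{i:\|\hat f_i^j-f_i\|_{\infty,A_i^j}>2^{-j}\}.$$

**Lemma 9** (Audits). *Every audit of level $j$ in stage $h$ has $qn\le2Mm_j$. With probability at least $1-\delta$, every completed audit also satisfies the following.*

*(a) If $a\ge a_\star$, it raises no alarm.*

*(b) If it raises no alarm, then $|B_j|\le M2^{j-h}(40+4a_\star/a)$.*

*Proof.* Write $\theta=M2^{j-h}$ and $\xi=2^{j-h}a_\star/a$. An audit begins only after the estimation call of its stage is completed, so $a2^h\le T$. Together with $a\ge a_0$ and the definition of $a_\star$, this gives
$$2\kappa\gamma^{\rm g}\le Ma2^{-h},\qquad2\kappa\Omega\le\frac{Ma_\star^2}{a2^h}.\tag{10}$$

**Step 1 (There are enough scouts).** Since $n\le n_j\le2\kappa\gamma^{\rm g}4^j$, inequality (10) yields $Mm_j/n\ge2^{h-j}\ge1$. Therefore $qn\le2Mm_j$. Moreover, either $q=M$ or $M/q\le\theta$.

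**Step 2 (Few scouts are inaccurate).** Condition on the history before the audit. For one repetition, define
$$X=\frac Mq|\mathcal I\cap B_j|,\qquad X'=\frac Mq|\mathcal I\cap B_j'|,\qquad X''=\mathbf 1\{n<n_j\}\,\frac Mq\,\frac{\kappa4^j}n\Big(\gamma^{\rm g}+\sum_{i\in\mathcal I}\omega_i\Big).$$
These depend only on $\mathcal I$, so they are independent across repetitions.

On $\mathcal E$, Lemma 2 shows that at most $\frac qMX''$ scouts have $\|\tilde f_i-f_i\|_{\infty,A_i^j}>2^{-j}$. Part (a) of that lemma applies when $n<n_j$, and part (b) when $n=n_j$. By the triangle inequality,
$$X-X''\le Z\le X'+X''\quad\text{on }\mathcal E.\tag{11}$$
If $n<n_j$, then $n=a2^h$ and $q\ge M2^{j-h}$. Hence, in all cases, (10) gives
$$\mathbb E[X'']\le\frac{\kappa\gamma^{\rm g}2^j}a+\frac{\kappa\Omega4^j}{a2^h}\le\theta+M\xi^2.\tag{12}$$

**Step 3 (No false alarm).** Let $a\ge a_\star$, so that $M\xi^2\le\theta$. On $\mathcal E$, Lemma 2(a) and (10) give $|B_j'|\le\kappa\Omega4^j/m_j\le\theta$.

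For any history with $|B_j'|\le\theta$, inequality (12) gives $\mathbb E[X'+X'']\le3\theta$. By Markov's inequality, each repetition has $X'+X''\le12\theta$ with probability at least $3/4$. If a majority does, then (11) excludes an alarm.

**Step 4 (Many errors cause an alarm).** Suppose $|B_j|>40\theta+16M\xi^2$. We have $\mathbb E[X]=|B_j|$. The hypergeometric variance bound gives $\operatorname{Var}X\le(M/q)|B_j|$, and the variance is zero if $q=M$. By Step 1, $\operatorname{Var}X\le\theta|B_j|$. Chebyshev's and Markov's inequalities give
$$\mathbb P\big(X<|B_j|/2\big)\le\tfrac1{10},\qquad\mathbb P\big(X''>8\theta+8M\xi^2\big)\le\tfrac18.$$
Each repetition therefore has $X-X''>12\theta$ with probability at least $3/4$. If a majority does, then (11) forces an alarm.

Since also $|B_j|\le M$, the absence of an alarm implies
$$|B_j|\le40\theta+M\min\{1,16\xi^2\}\le40\theta+4M\xi.$$

**Step 5 (Union bound).** There are at most $T$ completed audits. The majority events of Steps 3 and 4 fail with total probability at most $2Te^{-Q/8}\le2\delta/5$. Adding $\mathbb P(\mathcal E^c)$ finishes the proof. $\square$

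### B.5 MAIN THEOREM

*Proof of Theorem 3.* Work on the event of Lemma 9. Let $x_i^\circ$ maximize $f_i$ on $\mathcal X_0$. We measure gaps relative to $x_i^\circ$, which changes $R$ by at most $M$.

**Step 1 (Runs and stages).** By Lemma 9(a), every run has $a<2a_\star$. A stage can finish or raise an alarm only if $a2^h\le T$. Hence there are at most $H=\lfloor\log_2T\rfloor+2$ runs, each with at most $H$ stages.

**Step 2 (Gaps of active points).** We claim that if $i\notin B_0\cup\dots\cup B_{j-1}$, then $x_i^\circ\in A_i^j$ and every point of $A_i^j$ has gap at most $24\cdot2^{-j}$.

For $j=0$ this follows from $|f_i|\le1$. If it holds at $j$ and $i\notin B_j$, the estimation error on $A_i^j$ is at most $3\cdot2^{-j}$. Thus $x_i^\circ$ survives, and every survivor has gap at most $12\cdot2^{-j}$. This proves the claim.

Fix a stage $h$, possibly unfinished. Let $j_i$ be the least $j<h$ with $i\in B_j$, or $h$ if there is none. The active sets are nested, so for $j\le h$ every point of $A_i^j$ has gap at most
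$$24\cdot2^{-\min\{j,j_i\}}.\tag{13}$$

**Step 3 (Cost of earlier errors).** If $h\ge1$, all audits of stage $h-1$ passed. By Lemma 9(b),
$$m_h\sum_i2^{-j_i}\le Ma+\sum_{j<h}a2^{h-j}|B_j|\le Ma+2hM(40a+4a_\star)\le168HMa_\star.$$
The same bound is immediate for $h=0$.

**Step 4 (Regret of a stage).** The stage lasts at most $(1+HQ)\tau m_h\le2HQ\tau m_h$ rounds. Each query of client $i$ lies in $A_i^h$, unless $i$ is a scout for some level $j$, in which case it lies in $A_i^j$.

By (13), we may charge $24\cdot2^{-j_i}$ to every query and a further $24\cdot2^{-j}$ to every scouting query at level $j$. There are at most $Q\tau qn\le2Q\tau Ma2^j$ scouting queries at that level. The regret of the stage is therefore at most
$$48HQ\tau\cdot168HMa_\star+48HQ\tau Ma=\mathcal O(H^2Q\tau Ma_\star).$$

**Step 5 (Summation).** Summing over at most $H^2$ stages gives $R=\mathcal O(H^4Q\tau Ma_\star)$. We have $H,Q=\mathcal O(L)$, $\tau=\mathcal O(r^2L^3)$ and $\kappa=\mathcal O(L^3)$. Also $Ma_\star\le\sqrt{50\kappa MT\Gamma}+M$. This proves the regret bound.

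There are $\mathcal O(H^3Q)$ calls of ESTIMATE and audit repetitions, each with at most $|\mathcal C|J+2=\mathcal O(rL^2)$ aggregations. A pass requires $W(|\mathcal S|^2+Q|\mathcal S|)$ numbers per client. A selection requires $\mathcal O(|\mathcal C|^2(Q+|\mathcal C|))$. This proves the communication bounds. $\square$

### B.6 LOWER BOUND

The construction in the next lemma is due to Ma & Scarlett (2026). We include the argument because we need it for a prior, on a compact domain, and in terms of $\gamma_c(u)$.

**Lemma 10** (One Learner). *Let $c(x,x)\le1$, $B\in[0,1]$ and $n\ge1$. There is a prior on $\{\|f\|_c\le B\}$ under which every learner with $n$ queries and standard Gaussian noise has expected regret at least*
$$\frac{\Delta_c}{32}\sqrt{\frac{n\,\gamma_c(nB^2)}{1+\ln(1+n)}}.$$

*Proof.* We may assume $B,\Delta_c>0$. Write $\phi=\phi_c$ and $u=nB^2$. Let $\pi$ attain $\gamma_c(u)$, and put
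$$A=C_{c,\pi}+\mathbf I/u,\qquad d=\operatorname{tr}(C_{c,\pi}A^{-1})\le u,\qquad\varepsilon=\tfrac14\sqrt{d/n}\le B.$$
The inequality $\ln(1+t)\le\frac t{1+t}(1+\ln(1+t))$ gives $2\gamma_c(u)\le d(1+\ln(1+n))$. It therefore suffices to prove regret at least $\Delta_cn\varepsilon/8$.

**Case $d\ge4$.** Perturbing $\pi$ towards a point mass shows that $\langle\phi(x),A^{-1}\phi(x)\rangle\le d$ for all $x$. The left side has $\pi$-mean $d$, so equality holds $\pi$-almost everywhere.

Draw $z\sim\pi$ and let $f_z=(\varepsilon/d)A^{-1}\phi(z)$. Then, for every $x$,
$$\|f_z\|_c^2\le u\varepsilon^2/d\le B^2,\qquad|f_z(x)|\le f_z(z)=\varepsilon,\qquad\mathbb E_zf_z(x)^2\le\varepsilon^2/d.$$
Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the interaction under $0$ and $f_z$. The chain rule gives $\mathbb E_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le n\varepsilon^2/(2d)=1/32$. By Pinsker's inequality, the mean total variation distance is at most $1/8$.

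The expected total reward is thus at most $n\varepsilon/\sqrt d+2n\varepsilon/8\le\frac34n\varepsilon$. The regret is at least $n\varepsilon/4$, which suffices because $\Delta_c\le2$.

**Case $d<4$.** Choose $x,x'$ attaining $\Delta_c$, and let $g=(\phi(x)-\phi(x'))/\Delta_c$. Take $f=\pm\varepsilon g$ with equal probabilities. The divergence between the two laws is at most $2n\varepsilon^2<1/2$, so their total variation distance is at most $1/2$.

For any query sequence, the two regrets are nonnegative and sum to at least $n\varepsilon\Delta_c$. The expected regret is therefore at least $n\varepsilon\Delta_c/4$. $\square$

*Proof of Theorem 4.* Since $k_\ell\preceq k$, we have $\Delta_k\ge\Delta_{k_\ell}$ and $\|\cdot\|_k\le\|\cdot\|_{k_\ell}$. Put $\lambda=\Delta_{k_\ell}/\big(32\sqrt{1+\ln(1+N)}\big)$. Each of the following priors is supported on instances satisfying Assumption 1.

1. Let all $f_i$ equal $f_0$, drawn from Lemma 10 with $(c,B,n)=(k,1,N)$. The federation is one learner with $N$ queries, so $\mathbb E[R]\ge\lambda\sqrt{N\gamma_k(N)}$.
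2. Let $f_0=0$, and draw the $f_i$ independently from Lemma 10 with $(k_\ell,\eta,T)$. A single learner facing $f_i$ can simulate all the other clients. The lemma thus applies to each client, and $\mathbb E[R]\ge\lambda M\sqrt{T\gamma_{k_\ell}(T\eta^2)}$.
3. Let all $f_i$ equal $f_0=\pm g$, with a uniform sign and with $g$ built from $k$ as above. The first queries are independent of the sign, so $\mathbb E[R]\ge M\Delta_k/2\ge\lambda M$.

The largest of these bounds is at least their average, which is at least $\frac\lambda3(\sqrt{N\Gamma_0}+M)$. $\square$

### B.7 COROLLARIES

*Proof of Corollary 5.* **(a)** By Lemma 6, each of the three terms of $\Gamma$ is at most $M\gamma_k(T)$. The second claim follows from $\operatorname{tr}C_{k^\perp,\pi}\le\rho^2$.

**(b)** Use the standard greedy (pivoted Cholesky) rule: add a point of largest residual variance, $n=\lceil2\gamma^{\rm g}\rceil$ times. If the residual vanishes earlier, then $\Gamma=\Gamma_0$.

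Otherwise $\det K_{\mathcal{SS}}$ is the product of the successive largest residual variances, each of which is at least the final $\rho^2$. The uniform measure on $\mathcal S$ gives
$$2\gamma^{\rm g}\ge\ln\det\Big(\mathbf I+\frac NnK_{\mathcal{SS}}\Big)\ge n\ln\frac{N\rho^2}n.$$
Hence $N\rho^2\le en\le5e\gamma^{\rm g}$. By part (a), $M\gamma_{k^\perp}(T)\le7\gamma^{\rm g}$, so $\Gamma\le8\Gamma_0$. Since $R\le2N$, the failure event with $\delta=1/(2N)$ adds at most 1 to the expected regret. Theorems 3 and 4 now match.

**(c)** On $[0,1]^D$, the Matérn-$\nu$ kernel has $\gamma_n=\Theta(n^{D/(2\nu+D)})$; see Ma & Scarlett (2026, Table 1) and the references there. By Lemma 6,
$$\gamma_k(u)=\Theta\big(\min\{u,\ u^{D/(2\nu+D)}\}\big)\qquad\text{for all }u>0,$$
and likewise for $k_\ell$ with $\nu'$. Substituting into part (b) gives the stated rate. $\square$
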